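# Denoising Control of Nonholonomic Systems on Boxes and Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In denoising-based control, a driftless system must reproduce the heat flow of a bounded domain in reverse. The existing guarantee needs a boundary that is everywhere transversal to the control directions. We determine which systems can do without this hypothesis. Let $D^{(0)}$ be the control distribution and $D^{(k+1)}=D^{(k)}+[D^{(k)},D^{(k)}]$. For controllable systems with independent inputs, tracking by bounded feedback is possible on every Lipschitz domain if and only if $D^{(1)}$ is the whole space. It is possible on every $C^{1,1}$ domain, or on every smooth domain, if and only if $D^{(2)}$ is the whole space. The same thresholds govern the horizontal Poincaré inequality, which therefore holds on all smooth domains in step three. For an individual $C^2$ domain, a second-order boundary test characterizes tracking that is robust to perturbations of the domain. For the five-dimensional chained system on the cube, a benchmark for the method, exact tracking is impossible even with finite expected control effort.

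**Keywords:** Diffusion models · Nonholonomic systems · Poincaré inequality · Characteristic points

## 1 Introduction

Steering a population of vehicles inside a workspace is a problem about probability densities. Elamvazhuthi, Gadginmath and Pasqualetti [1] approach it through denoising diffusion probabilistic models (DDPMs). Reflected Brownian motion spreads the target density over the workspace, and the control system retraces this evolution backwards. They prove that every controllable driftless system can do so exactly on a $C^2$ domain that is *non-characteristic*, meaning that some control field is transversal to the boundary at each boundary point.

This condition excludes the usual workspaces. For an underactuated system with independent inputs, no convex domain satisfies it (Remark 1), and the five-dimensional experiment of [1] is itself run on a cube. It is therefore natural to ask which systems can reverse the diffusion on a box, on a ball, or on an arbitrary domain of given smoothness.

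Controllability does not settle the question. Motion along a Lie bracket requires oscillation, and near the boundary there is little room to oscillate. The step of the system, which is the bracket length needed to span all directions, does not settle it either. The answer is given by the derived flag.

### 1.1 Related work

**Nonholonomic density control.** The feedback of [1] is obtained by inverting a Neumann sub-Laplacian, whose spectrum is shown to be discrete. The sequel [2] keeps the non-characteristic hypothesis for bounded domains. Khesin and Lee [3] used the same operator for a nonholonomic Moser theorem. They point out that the boundary case is delicate, and they assume an $(\epsilon,\delta)$ condition in the control metric.

**Poincaré inequalities for vector fields.** The inequality on control balls is due to Jerison [4]. It extends to John domains of the control metric, where the Sobolev embedding is also compact [5, 6]. Examples in which characteristic points behave like cusps and spoil global inequalities have long been known; see [4, 6, 7]. The closest results to ours are those of Monti and Morbidelli [7]. They prove that $C^{1,1}$ domains in Carnot groups of step two are non-tangentially accessible, and they give a sufficient condition for the John property in step three. Our positive results include domains where compactness fails, so they do not follow from a John condition. To our knowledge, the exact thresholds and the boundary test below are new.

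**Methods.** Testing against a vector field of positive divergence is a standard route to Hardy inequalities [8]. Moving one derivative of a commutator onto a test function is familiar from kinetic Poincaré inequalities [9]. We also use Moser's construction of a velocity as flux divided by density, as in [1, 3], and the radial gauge of differential geometry.

### 1.2 Contributions

First, for every Hölder class of boundaries, we characterize the systems for which all domains of that class support the Poincaré inequality. From the Lipschitz class upwards, the same condition characterizes tracking by bounded feedback (Theorem 3.3). Second, we give a pointwise test for a given $C^2$ domain and a system of any step (Theorem 3.4). Third, we identify the obstruction as a conservation law: at certain boundary points, no bounded feedback can change the density (Lemma 3.2). Finally, we apply the results to the two model systems of [1]. The unicycle can track on every Lipschitz domain. The five-dimensional system cannot track on its cube or on any centered ball, but it can on an explicit ellipsoid.

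## 2 Problem setting and preliminary notions

We study the system
$$\dot x=\sum_{i=1}^m u_i\,g_i(x),\qquad g_i\in C^\infty(\mathbb R^d;\mathbb R^d),\quad d\ge2. \tag{1}$$
Write $Y_i=g_i\cdot\nabla$, $Yf=(Y_1f,\dots,Y_mf)$ and $Y_i^*\psi=-\operatorname{div}(\psi g_i)$.

A *domain* is a bounded connected open set $\Omega\subset\mathbb R^d$. Let $\beta=j+\alpha$, with $j\ge0$ an integer and $0<\alpha\le1$. The domain has *class* $\beta$ if locally, in orthonormal coordinates, it is the region above a $C^{j,\alpha}$ graph. Thus class $1$ means Lipschitz and class $2$ means $C^{1,1}$. Class $\infty$ means smooth.

### 2.1 The forward and reverse processes

Let $\Omega$ be Lipschitz and let $p_{\rm target}$ be a probability measure on $\Omega$. The forward density $p^{\rm f}_t$ solves $\partial_tp=\Delta p$ with the Neumann condition and initial value $p_{\rm target}$.

For the reverse process, let $\mu_t$ be a weakly continuous curve of probability measures on $\overline\Omega$. A Borel feedback $u=\pi(t,x)$ *tracks* $\mu_t$ on an interval if, for all $t_1<t_2$ in that interval, the *effort* $\int_{t_1}^{t_2}\!\int|\pi|\,d\mu_t\,dt$ is finite and
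$$\Big[\int\phi(t,\cdot)\,d\mu_t\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\int(\partial_t\phi+\pi\cdot Y\phi)\,d\mu_t\,dt\qquad\text{for all }\phi\in C^1(\mathbb R\times\mathbb R^d). \tag{2}$$
This is the weak form of the continuity equation with no flux through the boundary. It holds for the law of any ensemble of closed-loop trajectories that has finite effort and stays in $\overline\Omega$. As in [1], tracking means that $\mu_t$ is a solution. Uniqueness is not asserted.

### 2.2 The bounded DDPM control problem

**Problem 1.** Given $\Omega$, $p_{\rm target}$ and $T>0$, find a feedback that tracks $p^{\rm f}_{T-t}$ on $[0,T)$ and is bounded on $[0,T']\times\overline\Omega$ for every $T'<T$.

The bound may deteriorate at the final time, since the target can be singular.

For $1\le r<\infty$, let $W^r$ be the space of $f\in L^r(\Omega)$ whose distributional derivatives $Y_if$ lie in $L^r(\Omega)$. Write $f_U$ for the mean of $f$ over $U$. The horizontal Poincaré inequality is
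$$\|f-f_\Omega\|_r\le C_r\|Yf\|_r\qquad\text{for all }f\in W^r. \tag{$P_r$}$$
Let $\mathcal A=\sum_iY_i^*Y_i$ be the self-adjoint operator of the form $\|Yf\|_2^2$ on $W^2$. We call $\mathcal A$ *invertible* if its restriction to functions of mean zero is invertible. This property underlies the controller of [1]. By the spectral theorem it is equivalent to $(P_2)$.

## 3 Theoretical Analysis and Results

The first assumption holds throughout. The second is used only where stated.

**Assumption 1 (Controllability).** The fields $Y_i$ and their iterated brackets span $\mathbb R^d$ at every point.

**Assumption 2 (Independent inputs).** The vectors $g_1(x),\dots,g_m(x)$ are linearly independent at every point.

Let $Z_1,\dots,Z_N$ list the fields $Y_1,\dots,Y_m$, followed by the brackets $[Y_j,Y_i]$ with $i<j$. The derived flag begins with the pointwise spans
$$D^{(0)}=\operatorname{span}\{Y_i\},\qquad D^{(1)}=\operatorname{span}\{Z_a\},\qquad D^{(2)}=\operatorname{span}\{Z_a,[Z_a,Z_b]\}.$$
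The space $D^{(2)}$ contains all brackets of length at most three, together with those of the form $[[Y_i,Y_j],[Y_k,Y_l]]$.

Two lemmas connect Problem 1 to the Poincaré inequality. The proofs of all numbered results are in Appendix A.

**Lemma 3.1 (Tracking with bounded inputs).** *Suppose $(P_1)$ holds on $\Omega$.*

1. *$(P_r)$ holds for all $1\le r<\infty$, and $\mathcal A$ is invertible.*
2. *Every curve $p\in C^1([0,T];L^\infty(\Omega))$ of probability densities with $p\ge c>0$ is tracked by a feedback satisfying $|\pi|\le C_1\|\partial_tp\|_\infty/c$.*
3. *If $\Omega$ is Lipschitz, Problem 1 is solvable for every target and horizon.*

**Definition 1.** A point $x_0\in\partial\Omega$ is **frozen** if there are $f_n\in C^1(\mathbb R^d;[0,1])$ and a constant $C$ such that, with $S_n=\Omega\cap\{f_n>0\}$,
$$\sup_{x\in S_n}|x-x_0|\to0,\qquad \sup_{\overline\Omega}|Yf_n|\to0,\qquad 0<|S_n|\le C\,|\Omega\cap\{f_n=1\}|.$$

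**Lemma 3.2 (Conservation of density).** *Suppose $x_0$ is frozen.*

1. *$(P_r)$ fails for all $1\le r<\infty$, and $\mathcal A$ is not invertible.*
2. *Suppose a bounded feedback tracks $\mu_t$ on $[t_1,t_2]$, and $\mu_{t_1},\mu_{t_2}$ have densities $p_{t_1},p_{t_2}\in C(\overline\Omega)$. Then $p_{t_1}(x_0)=p_{t_2}(x_0)$.*
3. *If $\Omega$ is Lipschitz and $p_{\rm target}$ has compact support in $\Omega$, no bounded feedback tracks $p^{\rm f}_{T-t}$ on any interval of positive length.*

Part 2 makes no assumption on the intermediate measures. A different forward process therefore cannot remove the obstruction.

**Theorem 3.3 (Systems that track on every domain).** *Let Assumptions 1 and 2 hold. Fix $\beta\in(0,\infty]$ and $r\in[1,\infty)$, and put*
$$k=\begin{cases}0,&\beta<1,\\ 1,&1\le\beta<2,\\ 2,&\beta\ge2.\end{cases}$$
*The following are equivalent.*

- (a) *$D^{(k)}(x)=\mathbb R^d$ for every $x$.*
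- (b) *$(P_r)$ holds on every domain of class $\beta$.*
- (c) *$\mathcal A$ is invertible on every domain of class $\beta$.*

*For $\beta\ge1$ they are also equivalent to:*

- (d) *Problem 1 is solvable on every domain of class $\beta$, for every target and horizon.*

*If (a) fails, some domain of class $\beta$ has a frozen point. This domain can be taken to be a cube when $\beta=1$ and a Euclidean ball when $\beta\ge2$. The implications from (a) do not need Assumption 2.*

The positive statement for $k=0$ is classical. The theorem shows that step two suffices on all Lipschitz domains and step three on all $C^{1,1}$ domains. Smoothness beyond $C^{1,1}$ admits no further systems.

When $D^{(2)}\ne\mathbb R^d$, the shape of the domain matters. For a $C^{1,1}$ or $C^2$ domain, choose a defining function $\rho$ of the same regularity. Thus $\Omega=\{\rho>0\}$, $\nabla\rho\neq0$ on $\{\rho=0\}$, and $\rho$ is constant outside a bounded set. Put
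$$q_a=Z_a\rho,\qquad H_{ab}=Z_aZ_b\rho,\qquad\text{so that}\qquad H_{ab}-H_{ba}=[Z_a,Z_b]\rho. \tag{3}$$

**Definition 2.** A boundary point $x_0$ of a $C^2$ domain is a **trap** if $q(x_0)=0$ and $H(x_0)$ is symmetric and negative semidefinite. The trap is **nondegenerate** if the block $(H_{ij}(x_0))_{i,j\le m}$ is negative definite.

In words, $D^{(2)}$ is tangent to the boundary at a trap, and no integral curve of a field in $D^{(1)}$ bends into $\Omega$ to second order. Changing $\rho$ only multiplies $H(x_0)$ by a positive number.

**Theorem 3.4 (Boundary test).** *Let $\Omega$ be a $C^2$ domain.*

1. *If $\Omega$ has no trap, then $(P_1)$ holds, and Problem 1 is solvable for every target and horizon.*
2. *Every nondegenerate trap is frozen.*
3. *Under Assumption 2, $\Omega$ has no trap if and only if Problem 1 is solvable for all targets on every domain $\{\tilde\rho>0\}$ with $\|\tilde\rho-\rho\|_{C^2}$ sufficiently small. The same equivalence holds with $(P_r)$, for any fixed $r$, in place of Problem 1.*

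**Remark 1 (Convex domains have characteristic points).** Let Assumption 2 hold with $m<d$, and let $\Omega$ be convex and $C^1$. The bundle $(D^{(0)})^\perp$ over $\mathbb R^d$ has a continuous unit section $\xi$. By Brouwer's theorem, the map sending $x\in\overline\Omega$ to the point of $\overline\Omega$ nearest to $x+\xi(x)$ has a fixed point. There $\xi$ is the outer normal, so all control fields are tangent to the boundary.

## 4 Case Studies

### 4.1 A five-dimensional bilinear system

The first experiment of [1] uses the step-four chained system
$$Y_1=\partial_1+x_2\partial_3+x_3\partial_4+x_4\partial_5,\qquad Y_2=\partial_2 \tag{4}$$
on $\Omega=(-4,4)^5$. The initial density is uniform and the target is $\mathcal N(0,0.2I)$, which we restrict to $\Omega$ and normalize. Here the obstruction persists for unbounded feedback.

**Proposition 4.1 (An invariant on the cube).** *For $p\in C(\overline\Omega)$, let*
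$$J(p)=\int_{[-4,4]^2}p(4,x_2,x_3,2,-4)\,dx_2\,dx_3 .$$
*Suppose a feedback for (4) tracks $\mu_t$ on $[t_1,t_2]$, and the two end measures have densities $p_{t_1},p_{t_2}\in C(\overline\Omega)$. Then $J(p_{t_1})=J(p_{t_2})$. Consequently, no feedback of finite effort steers the uniform density to the Gaussian target within $\overline\Omega$. Nor can it track the corresponding $p^{\rm f}_{T-t}$ on any interval of positive length.*

This does not contradict [1], whose theorem excludes the cube and whose experiment seeks only an approximation.

A change of workspace restores exact tracking. Consider the ellipsoids defined by
$$\rho=\tfrac12\big(R^2-x_1^2-x_2^2-(x_3+\kappa x_5)^2-x_4^2-x_5^2\big).$$
We have $Z_3=\partial_3$ and $D^{(2)}=\operatorname{span}\{Y_1,\partial_2,\partial_3,\partial_4\}$. This space is tangent to the boundary exactly at the two points $\pm(0,0,-\kappa R,0,R)$. At both,
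$$H=\operatorname{diag}\big(\kappa(1-\kappa)R^2-1,\,-1,\,-1\big).$$
Taking $\kappa=0$ in Theorem 3.4 shows that every centered ball has two frozen poles. For $\kappa=\frac12$, the ellipsoid has frozen points when $R<2$, whereas Problem 1 is solvable for every target when $R>2$.

### 4.2 Unicycle robot

The fields $Y_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2$ and $Y_2=\partial_3$ satisfy $D^{(1)}=\mathbb R^3$. Problem 1 is therefore solvable on every Lipschitz domain, including nonconvex domains with corners and obstacles.

### 4.3 Two further systems

**The step does not decide.** On the group of $5\times5$ upper unitriangular matrices, take the left-invariant fields of the elementary matrices $E_{12},E_{23},E_{34},E_{45}$. This system has step four, like (4). However, $[E_{13},E_{35}]=E_{15}$, so $D^{(2)}=\mathbb R^{10}$. It can track on every $C^{1,1}$ domain.

**Invertibility without compactness.** Deleting $x_5$ from (4) gives the Engel system, of step three. By Theorem 3.3, $\mathcal A$ is invertible on the ball $|x|<\frac12$. Let $z=\frac12+x_4-x_1x_3+\frac12x_1^2x_2$. On the ball we have $x_1^2+x_2^2+x_3^2\le\frac12+x_4$, and hence
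$$\tfrac14(\tfrac12+x_4)\le z\le\tfrac74(\tfrac12+x_4),\qquad |Yz|=\tfrac12x_1^2\le2z .$$
Let $\chi$ be a cutoff equal to $1$ near zero. After normalization in $L^2$, the functions $\chi(z/\epsilon)$ are bounded in $W^2$ and concentrate at a pole as $\epsilon\to0$. The embedding $W^2\subset L^2$ is thus not compact, and the spectrum of $\mathcal A$ is not discrete.

## 5 Conclusion

The first derived distribution decides whether a driftless system can reverse diffusion on all Lipschitz domains, and the second decides it on all smooth domains. On a given $C^2$ domain, robust tracking can be checked from two derivatives of the boundary. Two questions remain. Theorem 3.4 does not decide a fixed domain that has traps, all of them degenerate, although it shows that arbitrarily small perturbations make tracking fail there. Also, our feedback is only bounded and measurable, and we have not studied uniqueness of its closed-loop trajectories.

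## Appendix A. Analysis

Throughout, $\chi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. We use three published facts.

**(F1)** On a Lipschitz domain, the Neumann heat kernel is continuous and strictly positive on $(0,\infty)\times\overline\Omega\times\overline\Omega$. For $t\le1$ it is at most $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$ [10, 11].

**(F2)** Functions smooth in $\Omega$ are dense in $W^r$, and the usual chain rule holds in $W^r$ [5]. Each point of $\Omega$ has an open neighborhood $U\Subset\Omega$ such that $\int_U|f-f_U|\le C\|Yf\|_1$ for $f\in W^1$ ([4]; [6, Theorem 11.20]).

**(F3)** On a domain whose boundary is locally a continuous graph, the Euclidean space $W^{1,1}(\Omega)$ embeds compactly in $L^1(\Omega)$. Hence $\|f-f_\Omega\|_1\le C\|\nabla f\|_1$ [12, Chapter V].

Fix one neighborhood $U_0$ from (F2). Since $\Omega$ is connected, comparing means along finite chains of overlapping neighborhoods gives
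$$\int_K|f-f_{U_0}|\le C_K\|Yf\|_1\qquad\text{for every compact }K\subset\Omega. \tag{5}$$

### A.1 Tracking and conservation

**Proposition A.1 (The forward density).** *On a Lipschitz domain, $t\mapsto p_t^{\rm f}$ is real-analytic from $(0,\infty)$ into $C(\overline\Omega)$. Its values are strictly positive, and they converge uniformly to $1/|\Omega|$ as $t\to\infty$. As $t\to0$, they converge uniformly to $p_{\rm target}$ if $p_{\rm target}\in C(\overline\Omega)$. They converge to zero on $\partial\Omega$ if the target has compact support in $\Omega$.*

*Proof.* By (F1), $p^{\rm f}_\delta\in L^2$ and $e^{\delta\Delta}:L^2\to C(\overline\Omega)$ is bounded for each $\delta>0$. Write $p^{\rm f}_t=e^{\delta\Delta}e^{(t-2\delta)\Delta}p^{\rm f}_\delta$. Analyticity and the limit at infinity follow from the spectral theorem. The remaining claims follow from (F1), since the kernel has mass one. ∎

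*Proof of Lemma 3.1.* (1) Let $f\in W^r$ have median zero. Then $F=f|f|^{r-1}$ lies in $W^1$ and has median zero, so
$$\|f\|_r^r=\|F\|_1\le\|F-F_\Omega\|_1\le C_1r\|f\|_r^{r-1}\|Yf\|_r .$$
Since $\|f-f_\Omega\|_r\le2\|f\|_r$, this proves $(P_r)$.

(2) The function $\partial_tp$ has spatial mean zero. For $\phi\in C^1$, $(P_1)$ therefore gives
$$\Big|\int_0^T\!\!\int_\Omega\phi\,\partial_tp\Big|\le C_1\|\partial_tp\|_\infty\int_0^T\!\!\int_\Omega|Y\phi| .$$
By the Hahn–Banach theorem in $L^1((0,T)\times\Omega;\mathbb R^m)$, there is $v$ with $|v|\le C_1\|\partial_tp\|_\infty$ and $\iint\phi\,\partial_tp=\iint v\cdot Y\phi$ for all $\phi$. Multiplying $\phi$ by cutoffs in time gives the same identity on each subinterval. Thus $\pi=v/p$ satisfies (2).

(3) By Proposition A.1, part 2 applies to $p^{\rm f}_{T-t}$ on each interval $[T-2^{-n}T,\,T-2^{-n-1}T]$, $n\ge0$. Concatenate the feedbacks. ∎

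*Proof of Lemma 3.2.* Put $\delta_n=\sup_{\overline\Omega}|Yf_n|$.

(1) The means of $f_n$ tend to zero. For large $n$, we thus have $\|f_n-(f_n)_\Omega\|_r\ge\frac12(|S_n|/C)^{1/r}$. On the other hand, $\|Yf_n\|_r\le\delta_n|S_n|^{1/r}$.

(2) Let $|\pi|\le L$. The function $\phi=(f_n-L\delta_n(t-t_1))_+^2$ satisfies $\partial_t\phi+\pi\cdot Y\phi\le0$ on $\overline\Omega$. With $\gamma_n=L\delta_n(t_2-t_1)$, equation (2) gives
$$\int_\Omega f_n^2\,p_{t_1}\ge\int_\Omega(f_n-\gamma_n)_+^2\,p_{t_2}\ge\int_\Omega f_n^2\,p_{t_2}-2\gamma_n|S_n|\,\|p_{t_2}\|_\infty .$$
Divide by $\int_\Omega f_n^2\ge|S_n|/C$ and let $n\to\infty$. This yields $p_{t_1}(x_0)\ge p_{t_2}(x_0)$. Reversing time and the sign of $\pi$ gives the opposite inequality.

(3) Otherwise, part 2 makes $p_t^{\rm f}(x_0)$ constant on an interval, and hence for all $t>0$ by analyticity. But this function is positive and tends to zero as $t\to0$. ∎

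### A.2 Escape fields

An *escape field* at $x_0\in\partial\Omega$ consists of a neighborhood $U$ of $x_0$ and bounded, locally Lipschitz functions $\psi_1,\dots,\psi_N$ on $U\cap\Omega$ such that

- each $\psi_a$ tends to zero at $U\cap\partial\Omega$;
- each $Z_b\psi_a$ is essentially bounded;
- $\sum_aZ_a\psi_a\ge1$ almost everywhere.

The Euclidean gradients of the $\psi_a$ may be unbounded.

**Proposition A.2.** *If every boundary point has an escape field, then $(P_1)$ holds.*

*Proof.* Glue finitely many escape fields by a nonnegative smooth partition of unity near $\partial\Omega$. We obtain functions $\psi_a$ on $\Omega$ that tend to zero at $\partial\Omega$ and have bounded derivatives $Z_b\psi_a$. Let $w=-\sum_aZ_a^*\psi_a$. The terms of $w$ that contain $\operatorname{div}Z_a$ or a derivative of the partition tend to zero at $\partial\Omega$. Therefore $w$ is bounded, and $w\ge\frac12$ outside a compact set $K\subset\Omega$.

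For $f\in W^1$ and $\psi\in C_c^\infty(\Omega)$,
$$\int f\,Y_i^*\psi=\int\psi\,Y_if,\qquad \int f\,[Y_i,Y_j]^*\psi=\int\big(Y_jf\;Y_i^*\psi-Y_if\;Y_j^*\psi\big). \tag{6}$$
Only first derivatives of $\psi$ occur. By mollification, (6) extends to compactly supported Lipschitz functions. In particular, it holds for $\psi^\delta=\operatorname{sgn}(\psi_a)(|\psi_a|-\delta)_+$.

We have $Z_b\psi^\delta=\mathbf 1_{\{|\psi_a|>\delta\}}Z_b\psi_a$, and $Z_b\psi_a=0$ almost everywhere on $\{\psi_a=0\}$. Dominated convergence as $\delta\to0$ gives (6) for $\psi_a$. Summing over $a$, we get $|\int fw|\le C\|Yf\|_1$ for all $f\in W^1$.

Apply this to $|f-f_{U_0}|$ to obtain
$$\tfrac12\int_{\Omega\setminus K}|f-f_{U_0}|\le C\|Yf\|_1+\|w\|_\infty\int_K|f-f_{U_0}| .$$
Together with (5) and $\|f-f_\Omega\|_1\le2\|f-f_{U_0}\|_1$, this proves $(P_1)$. ∎

**Proposition A.3 (Construction of escape fields).** *An escape field exists at $x_0\in\partial\Omega$ in each of the following cases.*

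1. *$\Omega$ is Lipschitz and $D^{(1)}(x_0)=\mathbb R^d$.*
2. *$\Omega$ is $C^{1,1}$ and $D^{(2)}(x_0)$ is not contained in $T_{x_0}\partial\Omega$.*
3. *$\Omega$ is $C^2$ and $x_0$ is not a trap.*

*Proof.* In case 1, write $\Omega$ locally as $\{x_d>\varphi(x')\}$, and write $\partial_d=\sum_ac_aZ_a$ with smooth $c_a$. The functions $\psi_a=2c_a\,(x_d-\varphi(x'))$ satisfy $\sum_aZ_a\psi_a=2+O(x_d-\varphi)$, as required.

In cases 2 and 3, if $q(x_0)\ne0$, take $\psi_a=2\rho\,q_a(x_0)/|q(x_0)|^2$. Assume from now on that $q(x_0)=0$.

*Step 1: a separating matrix.* There is a constant $N\times N$ matrix $B$ such that
$$\xi\cdot B\xi\ge0\ \text{ for all }\xi,\qquad \sum_{a,b}B_{ab}H_{ab}\ge1\ \text{ a.e. near }x_0. \tag{7}$$
To see this, note that $H-H^{\mathsf T}$ is continuous by (3), even when $\rho$ is only $C^{1,1}$. If its value at $x_0$ is nonzero, take for $B$ a large multiple of that value. This covers case 2. In the remaining situation of case 3, $H$ is continuous, and $H(x_0)$ is symmetric with a positive eigenvalue. Take a large multiple of $ee^{\mathsf T}$, where $e$ is a corresponding eigenvector.

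*Step 2: the region where $|q|^2$ is much larger than $\rho$.* In $\Omega$ near $x_0$, put
$$\sigma=\rho+|q|^2,\qquad\theta=\rho/\sigma\in(0,1].$$
Since $Z_a\rho=q_a$ and $Z_aq_b=H_{ab}$,
$$Z_a\theta=\frac{|q|^2q_a-2\rho\,(Hq)_a}{\sigma^2}. \tag{8}$$
The matrix $H$ is bounded, so
$$\theta|q|\le\sqrt\rho,\qquad |q|\,|Z_a\theta|\le C. \tag{9}$$
Set $\psi^0_a=\theta q_a$. Using $|q|^2/\sigma=1-\theta$, we find a constant $\Lambda\ge2$ such that
$$\sum_aZ_a\psi_a^0=(1-\theta)^2+\theta\operatorname{tr}H-\frac{2\rho\;q\cdot Hq}{\sigma^2}\ge1-\Lambda\theta .$$

*Step 3: the remaining region.* Given $\delta>0$, choose a smooth nondecreasing $\eta:[0,1]\to[0,1]$ that vanishes near $0$, equals $1$ on $[1/(2\Lambda),1]$, and satisfies $\theta\eta'(\theta)\le\delta$. This is possible because $1/\theta$ is not integrable at zero. Set $\psi_a^1=\eta(\theta)(Bq)_a$. By (7) and (8),
$$\sum_aZ_a\psi^1_a=\eta\sum_{a,b}B_{ab}H_{ab}+\eta'\,\frac{|q|^2\,q\cdot Bq-2\rho\,Hq\cdot Bq}{\sigma^2}\ge\eta-C'\theta\eta'\ge\eta-C'\delta ,$$
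where $C'$ does not depend on $\delta$.

Take $\delta=1/(4\Lambda C')$. Since $1-\Lambda\theta+\Lambda\eta(\theta)\ge\frac12$ on $[0,1]$, the functions $\psi_a=4(\psi_a^0+\Lambda\psi_a^1)$ satisfy $\sum_aZ_a\psi_a\ge1$. By (9) and the bound $\eta(\theta)\le C\theta$, they are $O(\sqrt\rho)$ and have bounded derivatives $Z_b\psi_a$. ∎

### A.3 Frozen points

We first introduce radial coordinates. Suppose the vectors $g_i(x_0)$ are independent. Let $\Sigma$ be a smooth submanifold through $x_0$ whose tangent space there is complementary to $D^{(0)}(x_0)$. The map
$$(s,\zeta)\mapsto\exp\Big(\sum_is_iY_i\Big)(\zeta),\qquad s\in\mathbb R^m,\ \zeta\in\Sigma,$$
is a local diffeomorphism, and $Y_i=\partial_{s_i}$ on $\Sigma$. We extend functions $F$ on $\Sigma$ so that they do not depend on $s$.

Then $Y_iF=V_i(s)F$ for vector fields $V_i(s)$ on $\Sigma$, with $V_i(0)=0$. Since $F$ is constant along the rays $t\mapsto(ts,\zeta)$, we also have $\sum_is_iV_i(s)=0$. Taylor expansion in $s$ gives vector fields $A_{ij}$ and $B_{ijk}$ on $\Sigma$ with
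$$Y_iF=\sum_js_jA_{ij}F+\sum_{j,k}s_js_kB_{ijk}F+O(|s|^3), \tag{10}$$
$$A_{ij}=-A_{ji},\qquad B_{ijk}=B_{ikj},\qquad\sum_{i,j,k}s_is_js_kB_{ijk}=0. \tag{11}$$
On $\Sigma$ it follows that $[Y_j,Y_i]F=2A_{ij}F$ for all such $F$. Thus $A_{ij}-\frac12[Y_j,Y_i]$ is a combination of the fields $\partial_{s_k}=Y_k$. In particular,
$$\text{along }\Sigma,\text{ each }A_{ij}\text{ is a combination of the }Z_a\text{ with smooth coefficients.} \tag{12}$$

**Proposition A.4 (Cusps and corners).** *Let Assumption 2 hold, let $0<\beta<2$ and $k=\lfloor\beta\rfloor$, and suppose $D^{(k)}(x_0)\ne\mathbb R^d$. Then $x_0$ is a frozen point of some domain of class $\beta$. For $\beta=1$, the domain can be a cube.*

*Proof.* Choose orthonormal coordinates with $x_0=0$ and $e_d\perp D^{(k)}(0)$. Take a domain of class $\beta$ that agrees with $\{x_d>|x'|^\beta\}$ near $0$. Use radial coordinates based on the linear space $\Sigma=D^{(0)}(0)^\perp$, and let $z$ be the extension of $x_d|_\Sigma$.

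The differentials of $z$ and $x_d$ agree at $0$, so $z=x_d+O(|x|^2)$. Since $\beta<2$, we have $x_d/2\le z\le2x_d$ on $\overline\Omega$ near $0$.

The space $\Sigma$ contains the $x_d$-axis, so $|s|\le C|x'|$. Hence (10) gives $|Yz|\le C|x'|$. If $k=1$, then $A_{ij}z(0)=0$ by (12), and so $|Yz|\le C|x|^2$.

Let $f_\epsilon$ be $\chi(z/\epsilon)$ times a fixed cutoff that has small support and equals $1$ near $0$. On the support of $f_\epsilon$ in $\overline\Omega$ we have $x_d\le8\epsilon$ and $|x'|\le C\epsilon^{1/\beta}$. Therefore
$$\sup_{\overline\Omega}|Yf_\epsilon|\le C\epsilon^{(k+1)/\beta-1}\to0 .$$
Both $\Omega\cap\{f_\epsilon>0\}$ and $\Omega\cap\{f_\epsilon=1\}$ have volume comparable to $\epsilon^{1+(d-1)/\beta}$. So $0$ is frozen.

For $\beta=1$, the same argument applies to a cube with a vertex at $0$ and main diagonal along $e_d$. Near $0$, this cube is a cone on which $|x|\le\sqrt d\,x_d$. ∎

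**Proposition A.5.** *A nondegenerate trap is frozen.*

*Proof.* Place the trap at $0$, and let $P$ be the second-order Taylor polynomial of $\rho$ there.

*Step 1: coordinates.* The matrix $(Y_jY_iP(0))$ is invertible. Hence the $g_i(0)$ are independent, and $\Sigma=\{Y_1P=\dots=Y_mP=0\}$ is, near $0$, a smooth submanifold complementary to $D^{(0)}(0)$.

The covector $dP(0)\neq0$ annihilates $D^{(0)}(0)$. So $z=P|_\Sigma$ can be completed to coordinates $(y,z)$ on $\Sigma$, centered at $0$. In the radial coordinates $(s,y,z)$, we have $P=z$ and $\partial_sP=0$ on $\{s=0\}$. Therefore
$$\rho=z-Q(s)+o(|s|^2+|y|^2+z^2),\qquad Q(s)=-\tfrac12\sum_{i,j\le m}H_{ij}(0)s_is_j ,$$
and $Q$ is positive definite. With the dilations $\delta_\epsilon(s,y,z)=(\epsilon s,\epsilon y,\epsilon^2z)$, this gives
$$\epsilon^{-2}\rho\circ\delta_\epsilon\to z-Q(s)\quad\text{locally uniformly as }\epsilon\to0. \tag{13}$$

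*Step 2: the rescaled fields.* The covector $dz(0)=d\rho(0)$ annihilates $D^{(2)}(0)$. By (12), $A_{ij}z(0)=0$, so both $Y_iz$ and its differential vanish at $0$. Put $b_{ijk}=B_{ijk}z(0)$. Then (10) gives $Y_kY_jY_iz(0)=2b_{ijk}$, and
$$0=[Y_k,[Y_j,Y_i]]z(0)=2(b_{ijk}-b_{jik}-b_{kij}+b_{kji})=2(b_{ijk}-b_{jik}).$$
Thus $b$ is symmetric in all three indices, and (11) forces $b=0$.

Let $\mathfrak a$ be the real linear span of the fields $A_{ij}$. For $A\in\mathfrak a$, put $v_A=Ay(0)$, and write $Az=\ell_A(y)+O(|y|^2+|z|)$ with $\ell_A$ linear. Define
$$\hat A=v_A\cdot\nabla_y+\ell_A(y)\,\partial_z .$$
Apply (10) to $y$ and $z$ and use $b=0$. Locally uniformly,
$$(Y_iy)\circ\delta_\epsilon=\epsilon\sum_js_jv_{A_{ij}}+O(\epsilon^2),\qquad (Y_iz)\circ\delta_\epsilon=\epsilon^2\sum_js_j\ell_{A_{ij}}(y)+O(\epsilon^3).$$
For any smooth $G(y,z)$, the chain rule now yields, locally uniformly,
$$\big(Y_i(G\circ\delta_\epsilon^{-1})\big)\circ\delta_\epsilon=\sum_js_j\hat A_{ij}G+O(\epsilon). \tag{14}$$

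*Step 3: an approximate first integral.* Let $A,A'\in\mathfrak a$. By (12), write $A=\sum c_aZ_a$ and $A'=\sum c'_aZ_a$ along $\Sigma$. These fields are tangent to $\Sigma$, where $z=P$, and $q(0)=0$. Hence
$$\hat A'\ell_A=\ell_A(v_{A'})=A'Az(0)=c'(0)\cdot H(0)\,c(0).$$
This bilinear form on $\mathfrak a$ is symmetric and negative semidefinite. Choose a basis $(A_\alpha)_{\alpha\in I\cup I_0}$ in which it is diagonal, with entries $-1$ on $I$ and $0$ on $I_0$. Write $\ell_\alpha=\ell_{A_\alpha}$ and put
$$h=z+\tfrac12\sum_{\alpha\in I}\ell_\alpha^2 .$$
For $\alpha\in I$ we have $\hat A_\alpha h=0$. For $\alpha\in I_0$ we have $\hat A_\alpha h=\ell_\alpha$, and $\hat A\ell_\alpha=0$ for all $A\in\mathfrak a$. For $M\ge1$, define
$$G=\chi(h)\;\chi(|y|^2/M^2)\prod_{\alpha\in I_0}\chi(M^2\ell_\alpha^2).$$
On the support of $G$ we have $|y|\le2M$, and $|\ell_\alpha|\le2/M$ for $\alpha\in I_0$. It follows that
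$$|\hat A_{ij}G|\le C/M,\qquad\text{with }C\text{ independent of }M. \tag{15}$$

*Step 4: localization.* Let $\mathcal O=\{z>Q(s)-1\}$. Since $z\le h$, the set $\overline{\mathcal O}\cap\operatorname{supp}G$ is compact, and $Q(s)\le5$ on it. Multiply $G$ by a compactly supported cutoff equal to $1$ on this set, and call the product $F$. Then $F=G$ on $\mathcal O$. Put $f_\epsilon=F\circ\delta_\epsilon^{-1}$, extended by zero outside the chart.

Fix $M$ and let $\epsilon$ be small. By (13), every point of $\operatorname{supp}F$ whose image under $\delta_\epsilon$ lies in $\overline\Omega$ belongs to $\mathcal O$. At such points $|s|$ is bounded independently of $M$. By (14) and (15),
$$\limsup_{\epsilon\to0}\ \sup_{\overline\Omega}|Yf_\epsilon|\le C/M .$$

To compare volumes, consider the bounded nonempty open sets
$$E_\lambda=\{z>Q(s),\ h<\lambda^2,\ |y|<\lambda M,\ |\ell_\alpha|<\lambda/M\ \text{for }\alpha\in I_0\}=\delta_\lambda E_1 .$$
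We have $F=1$ on $E_1$, and $\{F>0\}\cap\{z>Q(s)\}\subset E_2$. By (13), the indicator of $\delta_\epsilon^{-1}\Omega$ converges almost everywhere to that of $\{z>Q(s)\}$. The Jacobian of the chart is continuous and nonzero, so dominated convergence gives
$$\limsup_{\epsilon\to0}\frac{|\Omega\cap\{f_\epsilon>0\}|}{|\Omega\cap\{f_\epsilon=1\}|}\le\frac{|E_2|}{|E_1|}=2^{d+1}.$$
Taking $M=n$ and then $\epsilon=\epsilon_n$ sufficiently small produces the sequence required by Definition 1. ∎

### A.4 Proofs of the main results

*Proof of Theorem 3.3.* Assume (a). If $k=0$, then $|\nabla f|\le C|Yf|$ on $\Omega$, and (F3) gives $(P_1)$. If $k=1$ or $k=2$, case 1 or case 2 of Proposition A.3 applies at every boundary point, and Proposition A.2 gives $(P_1)$. Lemma 3.1 then yields (b), (c) and (d).

Suppose (a) fails at $x_0$. By Lemma 3.2, it suffices to find a domain of class $\beta$ with a frozen point. For $\beta<2$, this is Proposition A.4.

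For $\beta\ge2$, choose a unit vector $\xi\perp D^{(2)}(x_0)$. The ball of radius $R$ centered at $x_0+R\xi$ is defined by
$$\rho=\xi\cdot(x-x_0)-\frac{|x-x_0|^2}{2R}.$$
At $x_0$ we have $q=0$ and $H_{ab}=H^0_{ab}-R^{-1}Z_a(x_0)\cdot Z_b(x_0)$, where $H^0_{ab}=Z_aZ_b(\xi\cdot x)(x_0)$. The matrix $H^0$ is symmetric by the choice of $\xi$.

If $\sum_ac_aZ_a(x_0)=0$, then $c^{\mathsf T}H^0=0$. So $H^0$ descends to a symmetric form on $D^{(1)}(x_0)$, and
$$c\cdot H(x_0)\,c\le\Big(C-\frac1R\Big)\Big|\sum_ac_aZ_a(x_0)\Big|^2 .$$
For $R<1/C$, the point $x_0$ is therefore a trap, and it is nondegenerate by Assumption 2. Proposition A.5 shows that it is frozen. ∎

*Proof of Theorem 3.4.* Part 1 follows from Propositions A.2 and A.3 and Lemma 3.1. Part 2 is Proposition A.5.

For part 3, suppose $\rho_n\to\rho$ in $C^2$ and each domain $\{\rho_n>0\}$ has a trap. The conditions defining a trap are closed, so any limit point of these traps is a trap of $\Omega$. Thus, if $\Omega$ has no trap, neither do nearby domains, and part 1 applies to them.

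Conversely, let $x_0$ be a trap of $\Omega$. Put $\tilde\rho=\rho-\delta|x-x_0|^2\chi(|x-x_0|^2)$ with $\delta>0$ small. This preserves $q(x_0)=0$ and replaces $H_{ab}(x_0)$ by $H_{ab}(x_0)-2\delta\,Z_a(x_0)\cdot Z_b(x_0)$. Under Assumption 2, $x_0$ is a nondegenerate trap of $\{\tilde\rho>0\}$. Part 2 and Lemma 3.2 finish the proof. ∎

*Proof of Proposition 4.1.* Put $s=4-x_1$ and $\tau=x_5+4$. Both are nonnegative on $\overline\Omega$. Define
$$w_4=x_4+x_3s+\tfrac12x_2s^2,\qquad w_5=\tau+x_4s+\tfrac12x_3s^2+\tfrac16x_2s^3 .$$
Direct differentiation gives
$$Y_1w_4=Y_1w_5=0,\qquad Y_2w_4=s^2/2,\qquad Y_2w_5=s^3/6 .$$
Fix $s_0>0$ so small that, on $\overline\Omega$, the conditions $s\le s_0$ and $w_4\ge\frac32$ imply $w_5\ge\tau+s$. For $\eta\in C_c^\infty((\frac32,\frac52))$, set
$$\phi_\epsilon=\epsilon^{-2}\,\chi(4s/s_0)\,\eta(w_4)\,\chi(w_5/\epsilon).$$
On the support of $\phi_\epsilon$ in $\overline\Omega$ we have $s+\tau\le4\epsilon$. For small $\epsilon$, the factor $\chi(4s/s_0)$ equals $1$ near that set. Hence, on $\overline\Omega$,
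$$|Y\phi_\epsilon|\le C\epsilon^{-2}(s^2+s^3/\epsilon)\,\mathbf 1_{\{s\le4\epsilon\}}\le C\,\mathbf 1_{\{0<s\le4\epsilon\}} .$$
The right side tends to zero at every point. Since the effort is finite, (2) and dominated convergence give $\int_\Omega\phi_\epsilon\,(p_{t_2}-p_{t_1})\to0$.

On the other hand, rescaling $s$ and $\tau$ by $\epsilon$ shows that, for $p\in C(\overline\Omega)$,
$$\int_\Omega\phi_\epsilon\,p\ \longrightarrow\ \Big(\int_0^\infty a\,\chi(a)\,da\Big)\int_{[-4,4]^3}\frac{\eta(x_4)}{x_4}\,p(4,x_2,x_3,x_4,-4)\,dx_2\,dx_3\,dx_4 .$$
Letting $\eta$ concentrate at $2$, we conclude that $J(p_{t_1})=J(p_{t_2})$.

On the set defining $J$ we have $|x|^2\ge36$, so the Gaussian target is smaller there than the uniform density $8^{-5}$. The two densities thus have different values of $J$, which rules out steering one to the other. By Proposition A.1, $t\mapsto J(p_t^{\rm f})$ is analytic and has these two values as its limits at $0$ and $\infty$. It is therefore constant on no interval, which rules out tracking. ∎
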